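# A commutation principle for commuting pairs in Euclidean Jordan algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear function with commuting coefficients, plus a function of the joint spectrum, on jointly spectral sets of commuting pairs in a Euclidean Jordan algebra. At every local extremum the problem splits into blocks whose two joint spectra lie on perpendicular lines. Hence the extremum commutes with the coefficients, unless a chord of one joint spectrum is orthogonal to a chord of the other. This gives a local form of the Hoffman–Wielandt theorem for normal matrices. The block structure fails for triples. Commutation fails on an open set of spectra for quadruples of large complex Hermitian matrices and for quintuples of real symmetric matrices of order 7.

**Key words.** Euclidean Jordan algebra, ordered Jordan frame, joint spectrum, commutation principle, normal matrix

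**AMS subject classifications.** 15A18, 15A27, 17C20, 90C26

## 1. Introduction.

Let $\mathbb V$ be a Euclidean Jordan algebra (EJA) with rank $r$ and unit $e$, and write $L_xy=x\circ y$. Ramírez, Seeger, and Sossa proved the following result.

**Theorem 1** ([13, Theorem 2]). *Let $a\in\mathbb V$, let $\Omega$ be a spectral set, and let $\Phi$ be a spectral function. If $b$ is a local extremum of $\langle a,\cdot\rangle+\Phi$ on $\Omega$, then $[L_a,L_b]=0$.*

Their proof freezes the eigenvalues of $b$ and moves the ordered Jordan frame that carries them. A frame can carry points of $\mathbb R^m$ just as well as real numbers. Does the principle survive?

Call $x=(x_1,\dots,x_m)\in\mathbb V^m$ a *commuting tuple* if there are a Jordan frame $\{c_1,\dots,c_r\}$ and points $\mu_1,\dots,\mu_r\in\mathbb R^m$ with $x_k=\sum_i\mu_{ik}c_i$. The multiset $\sigma(x)=\{\mu_1,\dots,\mu_r\}$ is the *joint spectrum*. It is well defined because $\sum_k\xi_kx_k$ has eigenvalues $\xi\cdot\mu_i$. We use the following terms.

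- A set of commuting tuples, or a function on it, is *jointly spectral* if membership, or the value, depends only on $\sigma(x)$.
- Two tuples *commute* if one frame serves for both.
- A *chord* of $\sigma(x)$ is a nonzero difference $\mu_i-\mu_j$.
- Two joint spectra are *oblique* if no chord of one is orthogonal to a chord of the other. This is automatic for $m=1$ and generic for every $m$.

Put $\langle a,x\rangle=\sum_k\langle a_k,x_k\rangle$. The main result settles the case $m=2$.

**Theorem 2.** *Let $a$ be a commuting pair in an EJA $\mathbb V$, let $\Omega$ be a jointly spectral set of commuting pairs, and let $\Phi:\Omega\to\mathbb R$ be jointly spectral. Suppose that $b$ is a local extremum of*
$$x\in\Omega\mapsto F(x)=\langle a,x\rangle+\Phi(x).$$
*Let $\mathbb W_1,\dots,\mathbb W_s$ be the simple ideals of the subalgebra generated by $e,a_1,a_2,b_1,b_2$, and let $a^j,b^j$ be the components of $a,b$ in $\mathbb W_j$. Then, for each $j$, the joint spectra $\sigma(a^j)$ and $\sigma(b^j)$ lie on two perpendicular lines. Moreover:*

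(a) *If $\sigma(a)$ and $\sigma(b)$ are oblique, or if the local extremum is strict, then $a$ and $b$ commute.*

(b) *In all cases, a path in $\Omega$ along which $F$ is constant joins $b$ to a pair that commutes with $a$.*

Theorem 1 is the case of vanishing second components. The exception for perpendicular lines is necessary: if $a=(a_1,0)$ and $\Omega$ consists of pairs $(0,x_2)$, then $\langle a,\cdot\rangle$ vanishes on $\Omega$.

The restriction to pairs also matters. Let $\mathcal H_n(\mathbb F)$ be the algebra of Hermitian matrices over $\mathbb F=\mathbb R,\mathbb C,\mathbb H$. Given $\alpha,\beta\in(\mathbb R^m)^n$, let $a$ be the diagonal tuple with joint spectrum $\alpha$, and consider
$$\max\{\langle a,x\rangle:\ x\text{ a commuting tuple},\ \sigma(x)=\beta\}.\tag{1}$$

**Theorem 3.** (a) *For $m=3$, some problem (1) in $\mathcal H_4(\mathbb R)$ has a global maximizer $b$ such that $e,a,b$ generate the whole algebra and both joint spectra affinely span $\mathbb R^3$.*

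(b) *Let either $m\ge5$ and $\mathbb V=\mathcal H_7(\mathbb F)$, or $m\ge4$ and $\mathbb V=\mathcal H_n(\mathbb C)$ with $n=2\ell^3$ and $\ell$ large. Then there is a nonempty open set of oblique data $(\alpha,\beta)$ for which (1) has a local maximizer that does not commute with $a$.*

We do not know whether local extrema with oblique spectra commute when $m=3$, or when $m=4$ in the real and quaternionic algebras.

Theorem 1 has been extended to automorphism invariant data [5], to strong commutation [6], to nonsmooth objectives [11], and to shifted strictly Schur-convex functions [12]. In these EJA results the variable is a single element. For pairs, first-order stationarity gives only $[L_{a_1},L_{b_1}]+[L_{a_2},L_{b_2}]=0$, which does not suffice (Example 8).

Global extrema of (1) are governed by the theorem of Hoffman and Wielandt [7]; see also [15]. Its proof through Birkhoff's theorem works for every $m$, but gives no information on local extrema. Brockett and Wong [2, 16] related stable equilibria of gradient flows on the orthogonal group to assignments that no transposition improves. The closest result in spirit is Huang's local rigidity theorem for $\operatorname{Re}(\omega\det(S+T))$ on the unitary orbit of a Hermitian matrix $S$ [8, Theorem 4.1]. There, too, stationarity produces rotations that preserve the objective.

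Our second variation argument follows an idea of Bourguignon and Lawson [1], who showed that stability of Yang–Mills fields forces curvature components to commute. Passing to an indecomposable block is also the strategy of [12].

Section 2 collects the tools, and section 3 proves Theorem 2. Section 4 gives applications, and section 5 proves Theorem 3.

## 2. Preliminary material.

We use these standard facts from [4, Chapters II–IV and Lemma X.2.2] and [10].

- Two elements satisfy $[L_u,L_v]=0$ exactly when they have a common Jordan frame.
- An EJA is an orthogonal direct sum of simple ideals.
- The commutators $[L_u,L_v]$ are skew-adjoint derivations. Their span $\mathfrak k$ is the Lie algebra of the identity component $K=K(\mathbb V)$ of the automorphism group. The group $K$ is compact and orthogonal, and $L_{gu}=gL_ug^{-1}$ for $g\in K$.
- If $\mathbb V$ is simple, $K$ acts transitively on the set $\mathcal O_{\mathbb V}$ of ordered Jordan frames.

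Automorphisms act componentwise on tuples and preserve joint spectra. Put $\mathbb V_0=e^\perp$.

**Lemma 4.** *Let $\mathbb V$ be simple with $r\ge2$.*

(a) *If $a,b$ are commuting tuples and $g\mapsto\langle a,gb\rangle$ is constant on $K$, then every chord of $\sigma(a)$ is orthogonal to every chord of $\sigma(b)$.*

(b) *$K$ acts irreducibly on $\mathbb V_0$. There is $\kappa>0$ such that $\operatorname{tr}(L_uL_v)=\kappa\langle u,v\rangle$ for $u,v\in\mathbb V_0$.*

*Proof.* Let $\sigma(a)=\{\alpha_i\}$ and $\sigma(b)=\{\beta_i\}$. By transitivity, primitive idempotents have a common squared norm $\theta$, and the function takes the value $\theta\sum_i\alpha_i\cdot\beta_{\pi(i)}$ for every permutation $\pi$. Comparing permutations that differ by a transposition gives (a).

A nonzero element of $\mathbb V_0$ has two distinct eigenvalues. So by (a) with $m=1$, the function $\langle u,gv\rangle$ is not identically zero when $u,v\in\mathbb V_0\setminus\{0\}$. This proves irreducibility. The form $\operatorname{tr}(L_uL_v)$ is invariant and positive definite, so it is a positive multiple of the inner product on $\mathbb V_0$. ∎

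### 2.1. Two commuting pairs of symmetric matrices.

Write $(X,Y)=\operatorname{tr}(XY)$, so that $([X,Y],Z)=(X,[Y,Z])$, and write $X^g=gXg^{-1}$. Let $P_1,P_2,Q_1,Q_2$ be real symmetric matrices, put $D_{jk}=[P_j,Q_k]$, and assume
$$[P_1,P_2]=[Q_1,Q_2]=0,\qquad D_{12}=D_{21}.\tag{2}$$
Then $[D_{kj},P_l]=-[P_l,[P_k,Q_j]]$ is symmetric in $k,l$, and similarly for $Q$. Hence
$$[D_{j1},P_2]=[D_{j2},P_1],\qquad [D_{j1},Q_2]=[D_{j2},Q_1]\qquad(j=1,2).\tag{3}$$

For $\xi\in\mathbb R^2$ put $P_\xi=\xi_1P_1+\xi_2P_2$, define $Q_\xi$ likewise, and put $D_\xi=[P_\xi,Q_\xi]$. A *change of basis* replaces $P_1,P_2,Q_1,Q_2$ by $P_\xi,P_\eta,Q_\xi,Q_\eta$, where $\det(\xi,\eta)=1$. It preserves (2), and it preserves every expression $\mathcal B(P_2,Q_1)-\mathcal B(P_1,Q_2)$ with $\mathcal B$ bilinear.

**Lemma 5.** *Assume (2). Suppose that the $D_{jk}$ commute with one another and that*
$$[P_1,Q_2^g]=[P_2,Q_1^g]\quad\text{for all } g=\exp(tD_\zeta),\ t\in\mathbb R,\ \zeta\in\mathbb R^2.\tag{4}$$
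*If the four matrices generate a simple real Lie algebra $\mathfrak s$, then $P_2=Q_2=0$ after a change of basis.*

*Proof.* The maps $[D_{jk},\cdot]$ commute and are skew-adjoint for the Frobenius inner product. Thus $\mathfrak s_{\mathbb C}=\bigoplus_\phi\mathfrak s_\phi$, where the weights $\phi$ are real symmetric $2\times2$ matrices and $[D_{jk},X]=\mathrm i\phi_{jk}X$ on $\mathfrak s_\phi$. Weights add under brackets. Denote the components of $X$ by $X^\phi$. By (3),
$$\phi_{j1}P_2^\phi=\phi_{j2}P_1^\phi,\qquad \phi_{j1}Q_2^\phi=\phi_{j2}Q_1^\phi\qquad(j=1,2).\tag{5}$$
In particular, only singular weights occur in the four generators.

Since $\mathfrak s$ is not abelian, some $D_\zeta$ is nonzero. It has weight zero, so $D_\zeta=\sum_\phi[P_\zeta^\phi,Q_\zeta^{-\phi}]$. Now $(D_\zeta,D_\zeta)<0$, whereas
$$(D_\zeta,[P_\zeta^0,Q_\zeta^0])=([D_\zeta,P_\zeta^0],Q_\zeta^0)=0.$$
So the summand for some weight $\omega\ne0$ is nonzero. This $\omega$ has rank one. After a change of basis it belongs to the line
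$$\Lambda=\{\phi:\phi_{12}=\phi_{22}=0\}.$$
By (5), $P_2^\phi=Q_2^\phi=0$ for $\phi\in\Lambda\setminus\{0\}$. Consequently
$$Y:=[P_1^\omega,Q_1^{-\omega}]\ne0.$$

Let $\mathfrak m=\bigoplus_{\phi\in\Lambda}\mathfrak s_\phi$. We claim:

(S) *If $X\in\mathfrak m$ commutes with $P_2$, then every $X^\psi$ commutes with $P_2$, and $[P_1,X]\in\mathfrak m$. The same holds with $Q$ in place of $P$.*

Indeed, a nonzero weight $\phi$ occurring in $P_2$ is singular and lies outside $\Lambda$. Hence $\phi_{22}\ne0$ and $\phi_{11}=\phi_{12}^2/\phi_{22}$. The weights occurring in $P_2$ are therefore distinct modulo $\Lambda$. It follows that the terms $[X^\psi,P_2^\phi]$ of $[X,P_2]$ have distinct weights, so all of them vanish. For $\phi\notin\Lambda$, (5) shows that $P_1^\phi$ is a scalar multiple of $P_2^\phi$, so it commutes with $X$. This proves (S).

Define
$$\mathfrak n=\{X\in\mathfrak m:[P_2,X]=[Q_2,X]=0\}.$$
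If $X\in\mathfrak n$, then $[P_1,X]$ lies in $\mathfrak m$ by (S), and it commutes with $P_2$. Also $[Q_2,[P_1,X]]=-[D_{12},X]=0$. Thus $[P_1,\mathfrak n]\subseteq\mathfrak n$, and likewise $[Q_1,\mathfrak n]\subseteq\mathfrak n$. So $\mathfrak n$ is an ideal of $\mathfrak s_{\mathbb C}$. It is stable under complex conjugation.

We show that $Y\in\mathfrak n$. Choose $\zeta$ in (4) so that the numbers $\zeta^T\psi\zeta$ are distinct for distinct weights $\psi$. Linear independence of exponentials in $t$ gives $[P_1,Q_2^\psi]=[P_2,Q_1^\psi]$. Taking weight components,
$$[P_1^\phi,Q_2^\psi]=[P_2^\phi,Q_1^\psi]\quad\text{for all }\phi,\psi.$$
With $\psi=-\omega$, this says that $Q_1^{-\omega}$ commutes with $P_2$. Then $[P_1,Q_1^{-\omega}]$ commutes with $P_2$, and it lies in $\mathfrak m$ by (S). Its component of weight zero is $Y$, so $[P_2,Y]=0$ by (S) again. With $\phi=\omega$, the symmetric argument applied to $[P_1^\omega,Q_1]$ gives $[Q_2,Y]=0$.

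Thus $\mathfrak n\neq0$, and simplicity gives $\mathfrak n=\mathfrak s_{\mathbb C}$. So $P_2$ and $Q_2$ are central in $\mathfrak s$, hence zero. ∎

## 3. Proof of the commutation principle for pairs.

The main work concerns a single block.

**Proposition 6.** *Let $\mathbb V$ be simple and generated by $e$ and two commuting pairs $a,b$. If $f(g)=\langle a,gb\rangle$ has a local extremum at the identity of $K$, then $f$ is constant.*

*Proof.* We may assume that $r\ge2$ and, replacing $a$ by $-a$ if needed, that the extremum is a maximum. Subtracting multiples of $e$ changes $f$ by a constant, so assume $a_k,b_k\in\mathbb V_0$. Set
$$P_1=L_{a_1},\quad P_2=L_{a_2},\quad Q_1=L_{b_2},\quad Q_2=-L_{b_1}.$$
By Lemma 4,
$$\kappa f(g)=(P_2,Q_1^g)-(P_1,Q_2^g).$$
This expression is unaffected by a change of basis.

*Step 1: the first variation.* For $X\in\mathfrak k$,
$$\frac{d}{dt}\Big|_{t=0}\kappa f(e^{tX}g)=\big(X,\ [P_1,Q_2^g]-[P_2,Q_1^g]\big).$$
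The trace form is negative definite on $\mathfrak k$. So $g$ is a critical point exactly when $[P_1,Q_2^g]=[P_2,Q_1^g]$. At the identity this gives (2), and hence (3).

*Step 2: the $D_{jk}$ commute.* The Hessian of $\kappa f$ at the identity is
$$H(X,Z)=(P_2,[X,[Z,Q_1]])-(P_1,[X,[Z,Q_2]]),\qquad X,Z\in\mathfrak k.$$
It is symmetric by Step 1, and it is negative semidefinite. Take $Z=D_{11}$. The Jacobi identity and (3) give
$$\begin{aligned}
(P_2,[X,[D_{11},Q_1]])&=(P_2,[[X,D_{11}],Q_1])+([P_2,D_{11}],[X,Q_1])\\
&=-([X,D_{11}],D_{12})+(P_1,[D_{12},[X,Q_1]]),\\
(P_1,[X,[D_{11},Q_2]])&=(P_1,[X,[D_{12},Q_1]]).
\end{aligned}$$
Subtract, and use $(P_1,[[D_{12},X],Q_1])=-([D_{12},X],D_{11})$. The result is
$$H(X,D_{11})=-2\,(X,[D_{11},D_{12}]).\tag{6}$$
In particular $H(D_{11},D_{11})=0$. Semidefiniteness forces $H(X,D_{11})=0$ for all $X$, so $[D_{11},D_{12}]=0$.

The same conclusion in the basis $(1,t),(0,1)$ reads
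$$0=[D_{11}+2tD_{12}+t^2D_{22},\,D_{12}+tD_{22}]=[D_{11},D_{12}]+t[D_{11},D_{22}]+t^2[D_{12},D_{22}].$$
As $t$ is arbitrary, the $D_{jk}$ commute with one another.

*Step 3: curves of local maxima.* Let $g=\exp(tD_{11})$. By (3),
$$\frac{d}{dt}\kappa f(g)=([P_2,D_{11}],Q_1^g)-(P_1,[D_{11},Q_2]^g)=(P_1,[D_{12},Q_1^g])-(P_1,[D_{12},Q_1]^g).$$
This vanishes because $g$ commutes with $D_{12}$. For small $t$, therefore, $g$ is itself a local maximizer and hence a critical point. By analyticity it is critical for all $t$. Changing basis, we obtain (4) for every $\zeta$.

*Step 4: $f$ vanishes at the identity.* The Lie algebra $\mathfrak s$ generated by the $P_k,Q_k$ is closed under transposition, hence reductive [9, Chapter I]. Write
$$\mathfrak s=\mathfrak z\oplus\mathfrak s_1\oplus\dots\oplus\mathfrak s_p,$$
with $\mathfrak z$ the center and each $\mathfrak s_j$ simple. The summands are orthogonal for the trace form, since $\mathfrak s_j=[\mathfrak s_j,\mathfrak s_j]$. Each is closed under transposition, because $\mathfrak s_j^T$ is a simple ideal that is not orthogonal to $\mathfrak s_j$.

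The projections onto the summands are thus homomorphisms that commute with transposition. Lemma 5 applies to the four components in $\mathfrak s_j$. It shows that they contribute zero to $(P_2,Q_1)-(P_1,Q_2)$.

Now consider a symmetric element of $\mathfrak z$. Since $\mathfrak s\subseteq\mathfrak k+\{L_u:u\in\mathbb V_0\}$, it equals $L_z$ with $z\in\mathbb V_0$. Write $z=\sum_\lambda\lambda d_\lambda$, where the $d_\lambda$ are the spectral idempotents for the distinct eigenvalues. Each of $a_1,a_2,b_1,b_2$ shares a frame with $z$, so it lies in the unital subalgebra
$$\bigoplus_\lambda\{u:d_\lambda\circ u=u\}.$$
This subalgebra is therefore all of $\mathbb V$, and its summands are ideals. Simplicity gives $z\in\mathbb Re$, so $z=0$. The center contributes nothing either, and $f(\mathrm{id})=0$.

*Step 5: $f$ vanishes everywhere.* Let $\mathcal U$ be a ball about the identity for a bi-invariant metric on $K$, so small that $f\le0$ on $\mathcal U$. The Haar integral $\int_{\mathcal U}g\,dg$ is self-adjoint and commutes with $K$. By irreducibility it acts on $\mathbb V_0$ as a scalar. Hence $\int_{\mathcal U}f$ is a multiple of $f(\mathrm{id})=0$. It follows that $f=0$ on $\mathcal U$, and then on $K$ by analyticity. ∎

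*Proof of Theorem 2.* The commuting operators $L_{a_1},L_{a_2}$ preserve $\mathbb W_j$, so $a^j$ is a commuting pair in $\mathbb W_j$. The same holds for $b^j$. Together with the unit of $\mathbb W_j$, these pairs generate $\mathbb W_j$. Frames of the $\mathbb W_j$ combine into a complete system of orthogonal idempotents, which can be refined to a frame of $\mathbb V$. In particular, the points of $\sigma(a^j)$ and $\sigma(b^j)$ belong to $\sigma(a)$ and $\sigma(b)$, respectively.

A derivation $\sum[L_u,L_v]$ of $\mathbb W_j$ extends by the same formula to a derivation of $\mathbb V$ that vanishes on the other ideals $\mathbb W_i$. Exponentiating, each $g\in K(\mathbb W_j)$ extends to an automorphism of $\mathbb V$ that fixes those ideals pointwise. Replacing $b^j$ by $gb^j$ therefore preserves $\sigma(b)$. The new pair lies in $\Omega$, and $F$ changes by
$$\langle a^j,gb^j\rangle-\langle a^j,b^j\rangle.$$
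By Proposition 6 this change is zero for every $g$.

If $\mathbb W_j$ has rank one, its two joint spectra are single points. Otherwise both have chords, since a single commuting pair generates an associative algebra. Lemma 4(a) then places them on perpendicular lines.

A block of rank at least two is excluded by obliqueness. It is also excluded by strictness, since the orbit $K(\mathbb W_j)b^j$ is then a connected manifold of positive dimension on which $F$ is constant. If every block has rank one, then $a$ and $b$ lie in the span of the units of the $\mathbb W_j$, so they commute. This proves (a).

For (b), treat the blocks in turn. Follow a path in $K(\mathbb W_j)$ that carries a frame of $b^j$ to a frame of $a^j$. ∎

## 4. Applications.

The first application is a local Hoffman–Wielandt theorem.

**Corollary 7.** *Let $A,B$ be complex normal matrices with eigenvalues $\alpha_i$ and $\beta_i$. Suppose that $B$ is a local extremum of $X\mapsto\|A-X\|_F$ on its unitary orbit. Then, in some orthonormal basis, $A=\bigoplus A_j$ and $B=\bigoplus B_j$, where the spectra of $A_j$ and $B_j$ lie on perpendicular lines. Moreover,*
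$$\|A-B\|_F^2=\sum_i|\alpha_i-\beta_{\pi(i)}|^2\quad\text{for some permutation }\pi.\tag{7}$$
*If the two spectra are oblique, then $AB=BA$.*

*Proof.* A normal matrix is $X_1+\mathrm iX_2$ with $(X_1,X_2)$ a commuting pair in $\mathcal H_n(\mathbb C)$, and its spectrum is the joint spectrum of that pair. Apply Theorem 2 on the orbit, where $\|X\|_F$ is constant. The units of the $\mathbb W_j$ are orthogonal projections that reduce $A$ and $B$. Part (b) gives (7), and part (a) gives the last assertion. ∎

The classical theorem is (7) at a global extremum. The identity does not extend to arbitrary critical points.

**Example 8.** With $E_{ij}$ the matrix units of order 3, let
$$A=E_{12}+E_{23}+E_{31},\qquad B=E_{12}+E_{23}-E_{31}.$$
Their spectra are the cube roots of $1$ and of $-1$, which are oblique. The commutator $[A^*,B]=\operatorname{diag}(-2,0,2)$ is Hermitian, so $B$ is a critical point. Yet $A$ and $B$ do not commute, and $\|A-B\|_F^2=4$, while the right side of (7) takes only the values $3$, $6$, and $12$.

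The second application lists all local solutions of a linear problem over ordered Jordan frames.

**Corollary 9.** *Let $\mathbb V$ be simple, and let $a_k=\sum_i\alpha_{ik}d_i$ $(k=1,2)$ for a Jordan frame $\{d_i\}$. Let $\alpha_1,\dots,\alpha_r$ and $\beta_1,\dots,\beta_r$ be oblique lists of distinct points of $\mathbb R^2$. The local maximizers of*
$$\mathbf c\in\mathcal O_{\mathbb V}\mapsto\sum_i\langle\beta_{i1}a_1+\beta_{i2}a_2,\,c_i\rangle$$
*are exactly the frames $c_i=d_{\pi(i)}$ for which*
$$(\alpha_{\pi(i)}-\alpha_{\pi(j)})\cdot(\beta_i-\beta_j)>0\quad\text{for all } i\ne j.$$

*Proof.* Put $b_k=\sum_i\beta_{ik}c_i$. This identifies $\mathcal O_{\mathbb V}$ with the commuting pairs of joint spectrum $\beta$. By Theorem 2(a), a local maximizer has the form $c_i=d_{\pi(i)}$. Every such frame is critical, by the computation in Step 1 above.

By [13, Lemma 6] and the Peirce decomposition, the tangent vectors at $\mathbf c$ are given by $h_i=\sum_{j\ne i}w_{ij}$. Here $w_{ij}=-w_{ji}$ is arbitrary in the Peirce space $\mathbb V_{ij}$, which is nonzero by simplicity. Write $h_i=Xc_i$ with $X\in\mathfrak k$. The second derivative along $e^{tX}\mathbf c$ is
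$$-\langle Xa,Xb\rangle=-\sum_{i<j}(\alpha_{\pi(i)}-\alpha_{\pi(j)})\cdot(\beta_i-\beta_j)\,\|w_{ij}\|^2.$$
Obliqueness makes this form nondegenerate, and the criterion follows. ∎

## 5. Longer tuples.

We now prove Theorem 3. The feasible tuples of (1) are $x_k=U\operatorname{diag}(\beta_{1k},\dots,\beta_{nk})U^*$, with $U$ unitary over $\mathbb F$. For any real numbers $s_i,t_j$, problem (1) amounts to minimizing
$$\mathcal E(U)=\sum_{i,j}C_{ij}|U_{ij}|^2,\qquad C_{ij}=s_i+t_j-\alpha_i\cdot\beta_j.\tag{8}$$
The orbit map is open, so local minimizers of $\mathcal E$ give local maximizers of (1).

### 5.1. Triples.

Let $\alpha_1,\dots,\alpha_4$ be the vertices of a regular tetrahedron inscribed in the unit sphere, and let $\beta_j=-\alpha_j$. We may take $C=\frac43I$. Let $U$ represent left multiplication by the quaternion $(\mathbf i+\mathbf j+\mathbf k)/\sqrt3$. It is orthogonal, with zero diagonal and no other zero entry, so it is a global minimizer.

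The algebra generated by $e,a,b$ contains each $E_{ii}$ and each $u_ju_j^T$, where $u_j$ is the $j$th column of $U$. For distinct $i,j,k$, the product $E_{ii}\circ(E_{kk}\circ u_ju_j^T)$ is a nonzero multiple of $E_{ik}+E_{ki}$. So the algebra is $\mathcal H_4(\mathbb R)$. This proves (a).

For (b), it suffices to find data and a nonempty open set $\mathcal N$ of unitary matrices such that
$$\mathcal N\text{ contains no monomial matrix},\qquad \inf_{\mathcal N}\mathcal E<\inf_{\partial\mathcal N}\mathcal E.\tag{9}$$
Indeed, the inequality persists for nearby $(\alpha,\beta)$, and it yields a local minimizer in $\mathcal N$. Oblique lists of distinct points form an open dense set of data. For such data, $x$ commutes with $a$ only if $U$ is monomial. Appending zero coordinates before perturbing covers all larger $m$.

### 5.2. Quintuples of order 7.

Index rows and columns by $\mathbb Z_7$. Let $U^0$ be the circulant orthogonal matrix with first row $\frac12(-1,1,1,0,1,0,0)$. Its zero positions form the incidence matrix $R$ of the Fano plane. With $J$ the all-ones matrix,
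$$R^{-1}=\tfrac12R^T-\tfrac16J.$$
This inverse has entries of both signs, so $v^TR^{-1}u=0$ for some positive vectors $u,v$.

Set $C=\operatorname{diag}(u)^{-1}R\operatorname{diag}(v)^{-1}$ and $\Pi=I-J/7$. The matrix $\Pi C\Pi$ annihilates the orthogonal vectors $\mathbf 1$ and $C^{-1}\mathbf 1$, so its rank is at most 5. Hence $C$ has the form (8) with $m=5$. Also $\mathcal E\ge0=\mathcal E(U^0)$.

Let $\mathcal N$ consist of the unitary matrices with $\big||U_{ij}|-|U^0_{ij}|\big|<\frac14$ for all $i,j$. It contains no monomial matrix. Suppose that $U\in\overline{\mathcal N}$ and $\mathcal E(U)=0$. Then $U$ has exactly the support of $U^0$.

For $d\in\{1,2,4\}$, rows $i$ and $i+d$ overlap only in columns $i+d$ and $i+2d$, and these columns overlap only in those rows. Taking moduli in the two orthogonality relations shows that opposite entries of this $2\times2$ submatrix have equal moduli. With $\rho_d(i)=|U_{i,i+d}|$, this says
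$$\rho_d(i)=\rho_d(i+d),\qquad \rho_{2d}(i)=\rho_0(i+d).$$
So all nonzero entries of $U$ have the same modulus, namely $\frac12$, and $U\in\mathcal N$. Thus $\mathcal E>0$ on the compact set $\partial\mathcal N$, and (9) holds.

### 5.3. Quadruples of complex matrices.

We use the three-dimensional winding number familiar from topological insulators [14]. Its role resembles that of the winding number in [3]. Below, $|\cdot|$ denotes the sup norm on vectors.

Fix an embedding $\iota:(\mathbb R/\mathbb Z)^3\to\mathbb R^4$. Scale it so that points at distance at least $\frac18$ have images at distance at least 3. Index the rows and columns by $i=(p,\epsilon)\in\mathbb Z_\ell^3\times\{1,2\}$. Let $\alpha_i$ and $\beta_i$ be points of $(\mathbb Z+\frac12)^4$ and $\mathbb Z^4$, respectively, nearest to $\iota(p/\ell)$. Take
$$C_{ij}=\tfrac12\big(\|\alpha_i-\beta_j\|_2^2-1\big)\ge0.$$
These numbers have the form (8) and are bounded independently of $\ell$.

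For $i=(p,\epsilon)$ and $j=(q,\epsilon')$, let $\delta_{ij}\in\mathbb Z^3$ be a shortest representative of $p-q$. Then $C_{ij}\ge1$ if $|\delta_{ij}|\ge\ell/8$. If the two image points are at distance less than $\frac12$, every coordinate of $\alpha_i-\beta_j$ is $\pm\frac12$. By uniform continuity, there is therefore $\eta>0$, independent of $\ell$, such that $C_{ij}=0$ whenever $|\delta_{ij}|\le\eta\ell$.

For $\theta\in\mathbb T=(\mathbb R/2\pi\mathbb Z)^3$, define
$$\widehat U(\theta)_{ij}=\begin{cases}U_{ij}e^{\mathrm i\theta\cdot\delta_{ij}},&|\delta_{ij}|<\ell/8,\\0,&\text{otherwise}.\end{cases}$$
Then $\|U-\widehat U(0)\|_F^2\le\mathcal E(U)$. In every nonzero term of $(\widehat U\widehat U^*)_{ik}$ we have $\delta_{ij}-\delta_{kj}=\delta_{ik}$. Hence $\|\widehat U\widehat U^*-I\|_F$ does not depend on $\theta$, and it is at most $2\sqrt{\mathcal E(U)}+\mathcal E(U)$.

On the compact set $\{\mathcal E\le\frac19\}$, each $\widehat U(\theta)$ is thus invertible, and we may define
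$$w(U)=\int_{\mathbb T}\operatorname{tr}\big(\widehat U^{-1}d\widehat U\big)^3.$$
The 3-form $\operatorname{tr}(G^{-1}dG)^3$ is closed on $GL_n(\mathbb C)$. So $w$ depends only on the homotopy class of $\widehat U$, and it is locally constant. It vanishes at monomial matrices, for which $\widehat U^{-1}d\widehat U$ is diagonal. Therefore
$$\mathcal N=\{U:\mathcal E(U)<\tfrac19,\ w(U)\ne0\}$$
is open, contains no monomial matrix, and has $\mathcal E=\frac19$ on its boundary. It remains to show that $\mathcal N\neq\emptyset$.

Choose a smooth map $\gamma:\mathbb T\to SU(2)$ of degree one, with Fourier series $\gamma(k)=\sum_\delta\gamma_\delta e^{\mathrm ik\cdot\delta}$. Let $U$ be the block circulant matrix whose $(p,q)$ block is $\sum_{\delta\equiv p-q}\gamma_\delta$. The discrete Fourier transform turns $U$ into $\bigoplus_k\gamma(k)$, with $k\in\frac{2\pi}{\ell}\mathbb Z_\ell^3$, so $U$ is unitary. Rapid decay of the coefficients gives
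$$\mathcal E(U)\le\text{const}\cdot\ell^3\Big(\sum_{|\delta|>\eta\ell}\|\gamma_\delta\|_F\Big)^2\longrightarrow0\qquad(\ell\to\infty).$$

The same transform turns $\widehat U(\theta)$ into $\bigoplus_k\gamma^\ell(k+\theta)$, where $\gamma^\ell$ is a trigonometric polynomial within $2\sum_{|\delta|\ge\ell/8}\|\gamma_\delta\|_F$ of $\gamma$. For large $\ell$, each of the $\ell^3$ summands is homotopic to $\gamma$ in $GL_2(\mathbb C)$. Hence $w(U)=\pm24\pi^2\ell^3\ne0$, and $U\in\mathcal N$. This proves (9) and completes the proof of Theorem 3. ∎
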